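# Extremes of structural causal models on general graphs: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engelke, Gnecco and Röttger describe the extremes of a structural causal model (SCM) with a single root by passing to the limit in its structure functions. We extend their theorem to arbitrary directed acyclic graphs and prove a converse. The mechanisms need only converge in distribution, at points that the limit visits, and no moment bound is imposed. The exponent measure is then a mixture of extremal SCMs with explicit weights. Conversely, regular variation forces this convergence under a Tauberian condition that is itself necessary. For monotone models this characterizes attraction to multivariate Pareto distributions on $\mathbb R^d$. We also show that the hypothesis of the original theorem implies neither the regular variation nor the moment condition stated there. We determine exactly which extremal structure functions do force regular variation, through a criterion on the dominator tree of the graph.

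## 1. Introduction

A structural causal model (SCM) generates a random vector $\mathbf X=(X_v:v\in V)$, $V=\{1,\dots,d\}$, along a directed acyclic graph (DAG) $G$ by the assignments
$$X_v:=f_v(\mathbf X_{\mathrm{pa}(v)},\varepsilon_v),\qquad v\in V,\tag{1}$$
with independent noise variables $\varepsilon_v$. We ask when the joint tail of $\mathbf X$ has a limit, and when this limit can be computed node by node.

Engelke, Gnecco and Röttger (2025) treat graphs whose only root is node 1. Let $\mathbf X^*$ and $f_v^*$ be the vector and the structure functions on standard exponential margins. Their assumption is that, for $v\ne1$ and every noise value $\theta$,
$$f_v^*(\mathbf x(t)+t\mathbf 1,\theta)-t\to\Psi_v(\mathbf x,\theta)\in\mathbb R\quad\text{whenever }\mathbf x(t)\to\mathbf x\in\mathbb R^{\mathrm{pa}(v)},\ t\to\infty.\tag{2}$$
Put $W_1:=0$ and $W_v:=\Psi_v(\mathbf W_{\mathrm{pa}(v)},\varepsilon_v)$. Besides homogeneity of $\Psi_v$, their Theorem 1 draws three conclusions.

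1. Given $X_1^*>t$, the vector $\mathbf X^*-t\mathbf 1$ converges in law to $R\mathbf 1+\mathbf W$, with $R$ an independent standard exponential variable.
2. The vector $\mathbf X^*$ is multivariate regularly varying.
3. For all $v$, $\mathbb E e^{W_v}=1$.

The first conclusion is correct. The other two do not follow from (2), as Examples 1 and 4 below show. Condition (2) says that an extreme at the root reaches every node. It does not say that every extreme comes from the root.

Our first main result, Theorem 1, holds on any DAG and lets extremes originate at any node. It replaces (2) by convergence in distribution at almost every point visited by the limit. It gives the exponent measure explicitly, and it identifies exactly what this hypothesis adds to regular variation. As a consequence, a monotone SCM is attracted to a multivariate Pareto distribution on $\mathbb R^d$ if and only if the weak form of (2) and the moment condition both hold (Corollary 2).

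Our second main result, Theorem 2, settles when (2) alone implies regular variation. It characterizes the families $(\Psi_v)$ that can occur and, among them, those for which every model satisfying (2) is regularly varying. In particular, conclusion 2 holds for all models on $G$ only when $G$ is a directed path.

Section 1.1 reviews earlier work and Section 2 fixes notation. Section 3 treats general graphs, and Section 4 returns to condition (2). Proofs are collected in the appendix.

### 1.1. Related work

Deriving tail limits from convergent transition kernels is the method of tail chains (Segers, 2007; Resnick and Zeber, 2013; Janssen and Segers, 2014). It was extended to trees by Segers (2020) and to block graphs by Asenova and Segers (2023). The formula of Segers (2020) for changing the conditioning variable identifies $1-\mathbb Ee^{W_v}$ as the proportion of extremes at $v$ that occur without an extreme at the root. We apply this idea of a missing mass along a causal order. The positive statement for directed paths in Corollary 3 is in substance known from this literature.

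Max-linear, linear and homogeneous SCMs with heavy-tailed noise are studied by Gissibl and Klüppelberg (2018), Gnecco et al. (2021) and Routh and Bai (2026). The closest general result is Theorem 2.5 of Bai, Fang and Wang (2025). They introduce extremal SCMs with several activated nodes, and the form of our limit (8) is theirs. Their theorem splits each noise into a Pareto-type shock and a randomizer. It requires joint asymptotic homogeneity in the parents and the shock on the whole closed orthant, together with a domination condition. Theorem 1 needs none of these and has a converse. On the other hand, they derive the marginal tails and allow asymptotically independent shocks. We follow Engelke et al. in standardizing the margins and keeping the noise independent.

Our converse adapts the proof of the monotone density theorem and the classical notion of slow decrease (Bingham, Goldie and Teugels, 1987, Section 1.7). For bivariate copulas, Siburg and Strothmann (2021) similarly use stochastic monotonicity to pass from convergence of joint laws to convergence of conditional laws. Dominator trees are standard in the analysis of flow graphs (Lengauer and Tarjan, 1979).

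## 2. Preliminaries

### 2.1. Structural causal models

The nodes are numbered in a causal order, so that $\mathrm{pa}(v)\subset[v-1]$, where $[k]=\{1,\dots,k\}$. The functions $f_v$ are measurable, and the marginal distribution functions $F_v$ are continuous throughout. With $H(x)=1-e^{-x}$, put $X_v^*=H^{-1}(F_v(X_v))$ and
$$f_v^*(\mathbf x,\theta)=H^{-1}\circ F_v\Big(f_v\big((F_j^{-1}\circ H(x_j))_{j\in\mathrm{pa}(v)},\theta\big)\Big)\in[0,\infty],\qquad\mathbf x\in(0,\infty)^{\mathrm{pa}(v)}.$$
Then $X_v^*=f_v^*(\mathbf X^*_{\mathrm{pa}(v)},\varepsilon_v)$ almost surely.

The SCM is *monotone* if $\mathbb P(f_v(\mathbf x,\varepsilon_v)>z)$ is non-decreasing in $\mathbf x$ for all $v$ and $z$. This property passes to $f_v^*$, and it can be checked without knowing the margins.

### 2.2. Multivariate regular variation

Let $\mathbb T=[-\infty,\infty)$ and $\mathcal E_I=\mathbb T^I\setminus\{-\boldsymbol\infty\}$ for $I\subset V$. Write
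$$\mathbf Z_t=\mathbf X^*-t\mathbf 1,\qquad\mu_t=e^t\,\mathbb P(\mathbf Z_t\in\cdot).$$
Convergence of measures on $\mathcal E_V$ is tested on bounded continuous functions that vanish on some set $\{\max\mathbf y\le a\}$, $a\in\mathbb R$.

We have $\mu_t(y_v>a)=e^{-a}$ for $a\ge-t$. By Prokhorov's theorem and a diagonal argument, every sequence $t_n\to\infty$ therefore has a subsequence along which $\mu_t$ converges. Each such *limit point* $\mu$ satisfies
$$\mu(y_v>a)=e^{-a},\qquad a\in\mathbb R,\ v\in V.\tag{3}$$
In particular, the sets $\{y_v=a\}$ are null. We write $\mu_I$ for the marginal of $\mu$ on $\mathcal E_I$.

The vector $\mathbf X^*$ is *regularly varying* if there is only one limit point. This is the exponent measure $\Lambda$, and it satisfies $\Lambda(A+s\mathbf 1)=e^{-s}\Lambda(A)$. Its normalized restriction to $\{\max\mathbf y>0\}$ is the multivariate Pareto limit of the threshold exceedances. Subvectors are treated in the same way.

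## 3. Extremes on general graphs

### 3.1. The limit theorem and its converse

For $\mathbf x\in(-t,\infty)^{\mathrm{pa}(v)}$, let $K_{v,t}(\mathbf x,\cdot)$ be the law of $f_v^*(\mathbf x+t\mathbf 1,\varepsilon_v)-t$ on $[-\infty,\infty]$. We call this family of kernels the *mechanism* at $v$.

**Definition 1.** The mechanism at $v$ *converges at* $\mathbf x\in\mathbb T^{\mathrm{pa}(v)}$ if there is a probability measure $Q_v(\mathbf x,\cdot)$ on $\mathbb T$ such that
$$K_{v,t_n}(\mathbf x_n,\cdot)\to Q_v(\mathbf x,\cdot)\ \text{weakly whenever }t_n\to\infty,\ \mathbf x_n\to\mathbf x.\tag{4}$$
The set of all such $\mathbf x$ is denoted by $D_v$. It may be empty. For a root, $\mathbb T^\emptyset$ is a single point, which we identify with $-\boldsymbol\infty$ and which belongs to $D_v$.

For $p\in(0,1)$, let $\Psi_v(\mathbf x,p)$ be the $p$-quantile of $Q_v(\mathbf x,\cdot)$ if $\mathbf x\in D_v$, and $-\infty$ otherwise. By Lemma 1 in the appendix, $\Psi_v$ is measurable, $\Psi_v(-\boldsymbol\infty,p)=-\infty$, and
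$$\Psi_v(\mathbf x+s\mathbf 1,p)=\Psi_v(\mathbf x,p)+s.$$
With independent uniform variables $U_v$, define the *extremal SCM started at $u$* by
$$W_u^u:=0,\qquad W_v^u:=\Psi_v(\mathbf W^u_{\mathrm{pa}(v)},U_v),\quad v\ne u.\tag{5}$$
Only $u$ and its descendants can take finite values. Under (2), $\mathbf W^1$ has the law of the vector $\mathbf W$ in the introduction.

Put $m_{uv}=\mathbb E\exp W_v^u$ and, with $0\cdot\infty=0$, define recursively
$$c_v=\max\Big(0,\ 1-\sum_{u<v}c_um_{uv}\Big).\tag{6}$$
A node with $c_v>0$ is called a *source*. Every root is a source. All these objects are defined for every SCM with continuous margins.

**Assumption 1.** For any two sources $u<v$, we have $\mathbf W^u_{\mathrm{pa}(v)}\in D_v$ almost surely.

The converse uses a one-sided condition, which does not presuppose that any limit exists.

**Definition 2.** The mechanism at $v$ is *slowly decreasing at* $\mathbf x\in\mathbb T^{\mathrm{pa}(v)}$ if for every $\eta>0$ there are a neighborhood $O$ of $\mathbf x$ and a number $t_0$ such that
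$$K_{v,t}(\mathbf x',(a+\eta,\infty])\le K_{v,t}(\mathbf x'',(a,\infty])+\eta\tag{7}$$
for all $t\ge t_0$, all $a\ge-1/\eta$, and all $\mathbf x',\mathbf x''\in O\cap(-t,\infty)^{\mathrm{pa}(v)}$ with $x_j'\le x_j''$ for every $j$ such that $x_j>-\infty$.

This holds at every point of $\mathbb R^{\mathrm{pa}(v)}$ if the SCM is monotone. The same is true if each $f_v^*(\cdot,\theta)$ is Lipschitz, with a finite constant that may depend on $\theta$.

**Theorem 1.** *Let $\mathbf X$ follow an SCM with continuous margins on an arbitrary DAG.*

*(a) Under Assumption 1, $\mathbf X^*$ is regularly varying with exponent measure*
$$\Lambda(A)=\sum_{u\in V}c_u\int_{\mathbb R}\mathbb P(r\mathbf 1+\mathbf W^u\in A)\,e^{-r}\,dr,\tag{8}$$
*and*
$$\sum_{u\le v}c_u\,\mathbb E\exp W_v^u=1,\qquad v\in V.\tag{9}$$
*For every $v\in V$ and every bounded continuous $\varphi$ on $\mathbb T^V$,*
$$\lim_{t\to\infty}\mathbb E[\varphi(\mathbf X^*-t\mathbf 1)\mid X_v^*>t]=\sum_{u\le v}c_u\,\mathbb E\big[e^{W_v^u}\varphi\big((R-W_v^u)\mathbf 1+\mathbf W^u\big);\,W_v^u>-\infty\big],\tag{10}$$
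*where $R$ is an independent standard exponential variable.*

*(b) Assumption 1 holds if and only if $\mathbf X^*$ is regularly varying, with exponent measure $\Lambda$ say, and the mechanism at each source $v$ is slowly decreasing at $\mathbf y_{\mathrm{pa}(v)}$ for $\Lambda_{[v-1]}$-almost every $\mathbf y$.*

Identity (9) replaces the moment condition of Engelke et al. Its $u$th term is the limiting probability that an extreme at $v$ originates at $u$. If $\mathbb E\exp W_v^1=1$ for all $v$, then node 1 is the only source, Assumption 1 is void, and (8) is their limit. Each component of (8) is an SCM on a subgraph of $G$.

### 3.2. Consequences

Convergence on the closed orthant suffices, with no domination or moment condition.

**Corollary 1.** *If $D_v=\mathbb T^{\mathrm{pa}(v)}$ for all $v$, then (8)–(10) hold. This is the case if the $f_v$ are non-negative and the following two conditions are met.*

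1. *$1-F_v(z)\sim s_v\bar F(z)$ as $z\to\infty$, where $s_v>0$ and $\bar F$ is regularly varying with index $-\alpha<0$.*
2. *Whenever $\tau_n\to\infty$ and $\mathbf z_n\to\mathbf z$ in $[0,\infty)^{\mathrm{pa}(v)}$, the variable $\tau_n^{-1}f_v(\tau_n\mathbf z_n,\varepsilon_v)$ converges in distribution to a law on $[0,\infty)$ that depends only on $\mathbf z$.*

Engelke et al. are mainly interested in limits without mass at $-\infty$. For monotone models, these can be characterized completely.

**Corollary 2.** *Suppose that each mechanism is slowly decreasing on $\mathbb R^{\mathrm{pa}(v)}$, as it is in a monotone SCM. The following are equivalent.*

*(i) $\mathbf X^*$ is regularly varying, with exponent measure concentrated on $\mathbb R^d$.*

*(ii) $G$ has a single root, and each family $\mathbf X^*_{\{v\}\cup\mathrm{pa}(v)}$ is regularly varying, with exponent measure concentrated on $\mathbb R^{\{v\}\cup\mathrm{pa}(v)}$.*

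*(iii) For every $v\ne1$, almost surely $\mathbf W^1_{\mathrm{pa}(v)}\in D_v$ and $W_v^1>-\infty$, and $\mathbb E\exp W_v^1=1$.*

*In this case $\Lambda$ is given by (8) with the single source 1.*

*If the SCM is monotone and every node has at most one parent, then $\mathbf X^*$ is regularly varying if and only if each pair joined by an edge is. Here mass at $-\infty$ is allowed.*

Thus every multivariate Pareto limit on $\mathbb R^d$ of a monotone SCM is automatically an extremal SCM on a subgraph of $G$. The pruning algorithm of Engelke et al. relies on this subgraph property.

### 3.3. Examples

**Example 1 (a source that is not a root).** Let $\varepsilon_1,\varepsilon_2$ be standard exponential and
$$X_1:=\varepsilon_1,\qquad X_2:=\max(X_1,\ X_1/2+\varepsilon_2).$$
The two arguments of the maximum exceed $x$ with probabilities $e^{-x}$ and $2e^{-x}-e^{-2x}$, and jointly with probability at most $2e^{-3x/2}$. Hence $\mathbb P(X_2>x)\sim3e^{-x}$, and (2) holds with $\Psi_2(x,\theta)=x-\log3$. So $\mathbb Ee^{W_2}=1/3$, contrary to conclusion 3. Theorem 1 applies with $c_2=2/3$. On the Pareto scale the structure function is $\max(z,\sqrt z\,\zeta)$, which is not asymptotically homogeneous in $(z,\zeta)$ in the sense of Bai et al.

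**Example 2 (two roots and a negative coefficient).** Let $X_1,X_2$ be independent standard exponential roots. With standard normal noise, put
$$X_3:=\max(X_1,X_2)+\varepsilon_3,\quad X_4:=\max(X_1,X_2)+\varepsilon_4,\quad X_5:=2X_3-X_4+\varepsilon_5.$$
For $v\ge3$ we have $X_v=\max(X_1,X_2)+N_v$ with $N_v$ normal, so $\mathbb P(X_v>x)\sim2\,\mathbb E(e^{N_v})e^{-x}$. It follows that $m_{1v}=m_{2v}=1/2$. The roots are the only sources, and Assumption 1 holds. The graph has two roots, and the mechanism at node 5 does not converge at $(0,-\infty)$. So neither the theorem of Engelke et al. nor that of Bai et al. covers these assignments.

**Example 3 (slow decrease cannot be dropped).** On the graph $2\leftarrow1\to3$, let $X_1$ be standard exponential and $X_v:=X_1+\sin(X_1^2)$ for $v=2,3$. Given $X_1>t$, the phase $X_1^2$ modulo $2\pi$ is asymptotically uniform and independent of $X_1-t$. Hence $\mathbf X^*$ is regularly varying with exponent measure on $\mathbb R^3$. In the limit $y_2=y_3$, and this value is not a function of $y_1$. The limit is therefore not an extremal SCM on this graph.

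## 4. Rooted graphs and the dominator tree

### 4.1. An exact criterion

Now let node 1 be the only root. As in (2), we prescribe a mechanism only where all parents are extreme.

Fix a family $Q=(Q_v:v\ne1)$ of weakly continuous Markov kernels from $\mathbb R^{\mathrm{pa}(v)}$ to $\mathbb R$ with $Q_v(\mathbf x+s\mathbf 1,\cdot+s)=Q_v(\mathbf x,\cdot)$. By Lemma 1, limits in (4) are always continuous and homogeneous in this sense. Let $\mathcal M(Q)$ be the class of SCMs on $G$ with continuous margins that satisfy (4) for all $v\ne1$ and $\mathbf x\in\mathbb R^{\mathrm{pa}(v)}$. The vector $\mathbf W=\mathbf W^1$ and the moments $m_v=\mathbb Ee^{W_v}$ depend only on $Q$.

A node $u$ *dominates* $v$ if every directed path from 1 to $v$ contains $u$. Let $\Delta(u)$ be the set of nodes dominated by $u$, including $u$. There is a tree on $V$, rooted at 1, in which $\Delta(u)$ is the subtree with top $u$ (Lengauer and Tarjan, 1979). Denote the parent of $v\ne1$ in this tree by $\iota(v)$. From the definition, for $v\notin\{1,u\}$,
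$$v\in\Delta(u)\iff\mathrm{pa}(v)\subset\Delta(u).\tag{11}$$

**Definition 3.** A set $S\subset V$ is *stable* if it obeys the following forward and backward rules for every $v\ne1$.

- **(F)** If $\mathrm{pa}(v)\subset S$, then $v\in S$.
- **(B)** If $v\in S$ and $m_v=m_{\iota(v)}$, then $\iota(v)\in S$.

Let $\pi_u$ replace the coordinates outside $\Delta(u)$ by $-\infty$. Put $q_1=1$ and $q_v=1/m_v-1/m_{\iota(v)}$ for $v\neq 1$, and define
$$\Gamma_u(A)=\int_{\mathbb R}\mathbb P\big(\pi_u(r\mathbf 1+\mathbf W)\in A\big)e^{-r}\,dr,\qquad\Lambda^\circ=\sum_{u\in V}q_u\Gamma_u.$$

**Theorem 2.** *The class $\mathcal M(Q)$ is non-empty if and only if*
$$m_v\le m_{\iota(v)}\quad\text{for all }v\ne1.\tag{12}$$
*Assume (12).*

*(a) Every model in $\mathcal M(Q)$ is regularly varying if and only if every non-empty stable set has the form $\Delta(u)$. In that case all these models have exponent measure $\Lambda^\circ$.*

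*(b) Whether or not this criterion holds, every model in $\mathcal M(Q)$ satisfies*
$$\limsup_{t\to\infty}e^t\,\mathbb P(\max\mathbf X^*>t)\le\vartheta:=\sum_{u\in V}q_u\,\mathbb E\max_{v\in\Delta(u)}e^{W_v}.$$
*A given model is regularly varying with exponent measure $\Lambda^\circ$ if and only if $e^t\,\mathbb P(\max\mathbf X^*>t)\to\vartheta$. The class contains such a model.*

*The same statements hold for the class of models that satisfy (2) with prescribed noise laws for $v\ne1$ and prescribed functions $\Psi_v$, continuous and homogeneous in $\mathbf x$.*

The inequalities (12) are thus the exact constraint that (2) imposes on the moments. The measure $\Lambda^\circ$ reduces to the limit $\Gamma_1$ of Engelke et al. precisely when all $m_v$ equal one.

Once the cases of equality in (12) are known, the criterion can be checked in polynomial time. For each pair of nodes, apply (F) and (B) until no node is added. The criterion holds if and only if the resulting set always contains a node that dominates both members of the pair.

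**Corollary 3.** *For a DAG $G$ with a single root, condition (2) implies regular variation for all SCMs on $G$ if and only if $G$ is a directed path.*

### 4.2. Examples

**Example 4 (failure of regular variation).** On the graph $2\leftarrow1\to3$, let $X_1$ have density $e^{-|x|}/2$ and let $\varepsilon_2,\varepsilon_3$ be standard normal. Put
$$X_v:=|X_1|+s(X_1)\varepsilon_v-\tfrac12s(X_1)^2,\quad v=2,3,\qquad s(x)=2+\sin\log(1+\max(-x,0)).$$
The vector has a positive continuous density, and (2) holds with $\Psi_v(x,\theta)=x+2\theta-2-\log2$. Yet, with $\bar\Phi$ the standard normal survival function,
$$\mathbb P(X_3^*>t\mid X_2^*>t)=\bar\Phi(\sqrt2)+\bar\Phi\big(s(-t)/\sqrt2\big)+o(1).$$
This does not converge, so conclusion 2 fails.

**Example 5 (the diamond).** Take the edges $1\to2$, $1\to3$, $2\to4$ and $3\to4$. Then $\iota(v)=1$ for all $v\ne1$. The non-empty sets that obey (F) and are not of the form $\Delta(u)$ are $\{2,4\}$, $\{3,4\}$ and $\{2,3,4\}$. Such a set is stable when $m_v<1$ for all its members. Hence (2) forces regular variation if and only if
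$$m_4=1\quad\text{or}\quad m_2=m_3=1.$$
In the first case, a moment condition at node 4 determines the joint tail of its parents.

## Appendix A. Proofs

### A.1. Two lemmas

Since $\varepsilon_v$ is independent of the earlier variables, $K_{v,t}(\mathbf Z_{t,\mathrm{pa}(v)},\cdot)$ is the conditional law of $Z_{t,v}$ given $\mathbf Z_{t,[v-1]}$. Both lemmas use this fact.

**Lemma 1.** *(i) The set $D_v$ is Borel, and $Q_v$ is weakly continuous on it.*

*(ii) For $s\in\mathbb R$, $D_v+s\mathbf 1=D_v$ and $Q_v(\mathbf x+s\mathbf 1,\cdot+s)=Q_v(\mathbf x,\cdot)$. If $-\boldsymbol\infty\in D_v$, then $Q_v(-\boldsymbol\infty,\cdot)=\delta_{-\infty}$.*

*(iii) Let $\mu$ be a limit point, $v\ge2$ and $I=[v-1]$. On the set $\{\mathbf y_I\ne-\boldsymbol\infty,\ \mathbf y_{\mathrm{pa}(v)}\in D_v\}$,*
$$\mu_{[v]}(d\mathbf y_I,dy_v)=\mu_I(d\mathbf y_I)\,Q_v(\mathbf y_{\mathrm{pa}(v)},dy_v).$$

*Proof.* (i) Let $\mathcal G$ be a countable dense subset of $C([-\infty,\infty])$. For $g\in\mathcal G$, let $\overline g(\mathbf x)$ and $\underline g(\mathbf x)$ be the upper and lower limits of
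$$K_{v,t}g(\mathbf x')=\int g(z)\,K_{v,t}(\mathbf x',dz)$$
as $t\to\infty$ and $\mathbf x'\to\mathbf x$ jointly. They are upper and lower semicontinuous, respectively. The set where $\overline g=\underline g$ for all $g\in\mathcal G$ is therefore Borel. It is the set where the kernels converge to a law on $[-\infty,\infty]$, and on it this law is continuous in $\mathbf x$. Finally, $D_v$ is the Borel subset where the limit has no mass at $+\infty$.

(ii) We have $K_{v,t}(\mathbf x+s\mathbf 1,\cdot+s)=K_{v,t+s}(\mathbf x,\cdot)$. The only shift-invariant probability measure on $\mathbb T$ is $\delta_{-\infty}$.

(iii) Let $\mu_{t_n}\to\mu$. Disintegrate $\mu_{[v]}$ on $\{\mathbf y_I\ne-\boldsymbol\infty\}$ as $\mu_I(d\mathbf y_I)L(\mathbf y_I,dy_v)$. For $g\in\mathcal G$ and a continuous $\varphi\ge0$ with compact support in $\mathcal E_I$,
$$\int\varphi\,Lg\,d\mu_I=\lim_{n\to\infty}\int\varphi(\mathbf y)\,K_{v,t_n}g(\mathbf y_{\mathrm{pa}(v)})\,\mu_{t_n,I}(d\mathbf y).$$
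The finite measures $\varphi\,\mu_{t_n,I}$ converge weakly to $\varphi\,\mu_I$. If the latter is non-zero, we normalize them and apply Skorokhod's representation and Fatou's lemma. This gives
$$\int\varphi(\mathbf y)\,\underline g(\mathbf y_{\mathrm{pa}(v)})\,\mu_I(d\mathbf y)\le\int\varphi\,Lg\,d\mu_I\le\int\varphi(\mathbf y)\,\overline g(\mathbf y_{\mathrm{pa}(v)})\,\mu_I(d\mathbf y),$$
which is trivial otherwise. As $\varphi$ is arbitrary, $\underline g(\mathbf y_{\mathrm{pa}(v)})\le Lg(\mathbf y)\le\overline g(\mathbf y_{\mathrm{pa}(v)})$ almost everywhere, simultaneously for all $g\in\mathcal G$. On $D_v$ both bounds equal $Q_vg$. ∎

**Lemma 2.** *(i) The mechanism at $v$ is slowly decreasing at every $\mathbf x\in D_v$.*

*(ii) Let $\mathbf X^*_{\{v\}\cup\mathrm{pa}(v)}$ be regularly varying with exponent measure $\Lambda$. Let $\mathbf x$ be $-\boldsymbol\infty$ or a point of the support of $\Lambda_{\mathrm{pa}(v)}$. If the mechanism is slowly decreasing at $\mathbf x$, then $\mathbf x\in D_v$.*

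*Proof.* Write $k_t(a\mid\mathbf x')=K_{v,t}(\mathbf x',(a,\infty])$.

(i) Suppose that (7) fails for some $\eta$ along $t_n\to\infty$, $\mathbf x_n',\mathbf x_n''\to\mathbf x$ and $a_n\to a\in[-1/\eta,\infty]$. If $a=\infty$, the left side of (7) tends to zero, a contradiction. If $a<\infty$, weak convergence gives
$$\limsup_nk_{t_n}(a_n+\eta\mid\mathbf x_n')\le Q_v(\mathbf x,[a+\eta,\infty))\le Q_v(\mathbf x,(a,\infty))\le\liminf_nk_{t_n}(a_n\mid\mathbf x_n''),$$
again a contradiction.

(ii) Let $\overline k(a)$ and $\underline k(a)$ be the upper and lower limits of $k_t(a\mid\mathbf x')$ as $t\to\infty$ and $\mathbf x'\to\mathbf x$. Fix $\eta>0$, the corresponding open set $O$, and $a\ge-1/\eta$.

If $\mathbf x=-\boldsymbol\infty$, then (7) holds without an order restriction, and $\mathbb P(\mathbf Z_{t,\mathrm{pa}(v)}\in O)\to1$. Averaging over $\mathbf x''$ gives, for $\mathbf x'\in O$,
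$$k_t(a+\eta\mid\mathbf x')\le\mathbb P(Z_{t,v}>a\mid\mathbf Z_{t,\mathrm{pa}(v)}\in O)+\eta\to\eta.$$
Hence $\overline k=0$, and the kernels converge to $\delta_{-\infty}$.

Otherwise $J=\{j:x_j>-\infty\}$ is non-empty. Choose $\delta\in(0,\eta/4)$ and $M$ such that the box
$$B=\{\mathbf y:|y_j-x_j|<\delta\text{ for }j\in J,\ \ y_j<-M\text{ for }j\notin J\}$$
and its translates $B_\pm=B\pm2\delta\mathbf 1$ lie in $O$. All three are continuity sets of finite $\Lambda_{\mathrm{pa}(v)}$-measure. Their measure is positive, by the choice of $\mathbf x$ and homogeneity. Hence the limits
$$p_\pm(b)=\lim_{t\to\infty}\mathbb P(Z_{t,v}>b\mid\mathbf Z_{t,\mathrm{pa}(v)}\in B_\pm),\qquad b\in\mathbb R,$$
exist. Homogeneity of $\Lambda$ gives $p_+(b)=p_-(b-4\delta)$, and (3) gives $p_+(b)\to0$ as $b\to\infty$.

In the coordinates $J$, every point of $B$ lies above all of $B_-$ and below all of $B_+$. Averaging (7) over $B_+$ and over $B_-$ yields
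$$\overline k(a+3\eta)\le p_+(a+2\eta)+\eta\le p_-(a+\eta)+\eta\le\underline k(a)+2\eta.$$
Letting $\eta\downarrow0$ shows that $\overline k(a+)\le\underline k(a)\le\overline k(a)$ for every $a$. So the survival functions converge at every continuity point of the non-increasing function $\overline k$. The first inequality, with $a\to\infty$ and then $\eta\downarrow0$, gives $\overline k(\infty)=0$. The kernels therefore converge weakly to a law on $\mathbb T$. ∎

### A.2. Proof of Theorem 1

Let $\Lambda^{(v)}$ be the marginal on $\mathcal E_{[v]}$ of the right side of (8). Only the terms $u\le v$ contribute to it.

*Claim.* If Assumption 1 holds for all pairs of sources in $[v]$, then every limit point has $\mu_{[v]}=\Lambda^{(v)}$, and (9) holds at $v$.

For $v=1$ this is (3). Let $v\ge2$ and $I=[v-1]$, and assume inductively that $\mu_I=\Lambda^{(v-1)}$. Partition $\mathcal E_{[v]}$ into
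$$A_1=\{\mathbf y_I\ne-\boldsymbol\infty,\ \mathbf y_{\mathrm{pa}(v)}\in D_v\},\quad A_2=\{\mathbf y_I\ne-\boldsymbol\infty,\ \mathbf y_{\mathrm{pa}(v)}\notin D_v\},\quad A_3=\{\mathbf y_I=-\boldsymbol\infty\}.$$
By (5) and homogeneity, $\Lambda^{(v)}$ equals $\Lambda^{(v-1)}\otimes Q_v$ on $A_1$ and $\Lambda^{(v-1)}\otimes\delta_{-\infty}$ on $A_2$. On the line $A_3$ it has density $c_ve^{-y_v}$.

By Lemma 1(iii), $\mu_{[v]}=\Lambda^{(v)}$ on $A_1$. Thus
$$\mu_{[v]}(A_1\cap\{y_v>a\})=e^{-a}\sum_{u<v}c_um_{uv}.$$
By (3) the sum is at most one. Together with (6), this proves (9) and
$$\mu_{[v]}\big((A_2\cup A_3)\cap\{y_v>a\}\big)=c_ve^{-a},\qquad a\in\mathbb R.\tag{13}$$

If $c_v>0$, then Assumption 1 and the shift invariance of $D_v$ make $A_2$ null for both measures. If $c_v=0$, then (13) gives $y_v=-\infty$ almost everywhere on $A_2$. In either case the two measures agree on $A_2$, and $A_2$ contributes nothing to (13). So (13) shows that they also agree on $A_3$. This proves the claim.

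The case $v=d$ gives (8). The set $\{y_v>0\}$ is a continuity set of measure one, so the limit in (10) is $\int_{\{y_v>0\}}\varphi\,d\Lambda$. The substitution $r'=r+W_v^u$ in (8) gives the stated form. This proves (a).

For (b), Assumption 1 implies the stated conditions by (a) and Lemma 2(i). Conversely, suppose these conditions hold. Assume inductively that Assumption 1 holds for pairs in $[v-1]$, and let $v$ be a source. By the claim, $\Lambda_{[v-1]}=\Lambda^{(v-1)}$. For almost every $\mathbf y$ under this measure, $\mathbf y_{\mathrm{pa}(v)}$ is $-\boldsymbol\infty$ or lies in the support of $\Lambda_{\mathrm{pa}(v)}$. By Lemma 2(ii), it lies in $D_v$ almost everywhere. So for each source $u<v$ and almost every $r$, we have $r\mathbf 1+\mathbf W^u_{\mathrm{pa}(v)}\in D_v$ almost surely. Shift invariance of $D_v$ completes the induction. ∎

### A.3. Proof of Corollary 1

The first statement is immediate from Theorem 1. For the second, choose $\tau(t)\to\infty$ with $\bar F(\tau(t))\sim e^{-t}$. By regular variation,
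$$\frac{F_j^{-1}\circ H(x+t)}{\tau(t)}\to(s_je^x)^{1/\alpha},\qquad H^{-1}\circ F_v(\tau(t)z)-t\to\alpha\log z-\log s_v.$$
The functions are monotone and the limits are continuous. Hence both relations also hold along convergent sequences of arguments, with limits in $\mathbb T$ and $[0,\infty)$, respectively. Condition 2 and the extended continuous mapping theorem now give (4) at every point. ∎

### A.4. Proof of Corollary 2

(iii) ⇒ (i). Node 1 is the only source, so Theorem 1(a) applies. Since $\mathbf W^1$ is finite, (8) is concentrated on $\mathbb R^d$.

(i) ⇒ (ii). The statement on families follows by taking marginals. Two roots $u,w$ would be independent, which gives $\Lambda(y_u>a,\,y_w>a)=0$ for all $a$. This contradicts (i).

(ii) ⇒ (iii). Suppose that (iii) holds at all nodes before $v$. Then 1 is the only source in $[v-1]$, and by the claim in Section A.2, $\mathbf X^*_{[v-1]}$ has exponent measure $\Lambda^{(v-1)}$. Since $\mathrm{pa}(v)\ne\emptyset$, the finite vector $\mathbf W^1_{\mathrm{pa}(v)}$ lies almost surely in the shift-invariant support of the parents' exponent measure. By Lemma 2(ii) it lies in $D_v$.

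The claim now shows that $\mathbf X^*_{[v]}$ has exponent measure $\Lambda^{(v)}$. Its marginal on $\{v\}\cup\mathrm{pa}(v)$ is concentrated on finite points only if $W_v^1>-\infty$ almost surely and $c_v=0$. Then (9) gives $m_{1v}=1$.

For the last statement, necessity is clear. Suppose the pairs are regularly varying, and let $v$ have one parent. The parent's exponent measure has support $\mathbb R$, so $\mathbb R\subset D_v$ by Lemma 2(ii). By monotonicity, for every $M$,
$$\limsup_{t\to\infty,\ x\to-\infty}K_{v,t}(x,(a,\infty])\le Q_v(-M,[a,\infty))=Q_v(0,[a+M,\infty)).$$
Letting $M\to\infty$ gives $-\infty\in D_v$, and Corollary 1 applies. ∎

### A.5. Proof of Theorem 2

Call $h\in S$ a *head* of $S$ if $h=1$ or $\iota(h)\notin S$. If $S$ obeys (F), then (11) and induction along the causal order give $\Delta(u)\subset S$ for each $u\in S$. So $S$ is the disjoint union of the subtrees $\Delta(h)$ over its heads. Under (12), such a set is stable if and only if $q_h>0$ for all its heads.

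The criterion in (a) therefore says that no stable set has two heads. No member of $S$ dominates two different heads, which justifies the pairwise test stated after the theorem.

**Step 1: the limit below a dominator.** Fix a model in $\mathcal M(Q)$, a limit point $\mu$ and a node $u$. On $\{y_u>-\infty\}$, the coordinate $y_u$ has measure $e^{-r}dr$.

Go through $v\in\Delta(u)\setminus\{u\}$ in increasing order. By (11) the parents of $v$ lie in $\Delta(u)$, and inductively they are finite almost everywhere. By Lemma 1(iii), given $\mathbf y_{[v-1]}$, the coordinate $y_v$ has law $Q_v(\mathbf y_{\mathrm{pa}(v)},\cdot)$, and so it is finite too. Thus, on $\{y_u>-\infty\}$, the vector $\mathbf y_{\Delta(u)}$ is distributed as $r\mathbf 1+\mathbf W^u_{\Delta(u)}$ under $e^{-r}dr\otimes\mathbb P$.

For $u=1$ this recovers conclusion 1 of the introduction, and with (3) it gives $0<m_v\le1$.

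By homogeneity, $\mathbf W_{\Delta(u)}=W_u\mathbf 1+\mathbf W^u_{\Delta(u)}$. The first term depends only on the $U_j$ with $j\le u$, and the second only on those with $j>u$. Substituting $r'=r+W_u$ in the definition of $\Gamma_v$ gives
$$\mu(y_u>-\infty,\ \pi_v\mathbf y\in\cdot)=\Gamma_v/m_u,\qquad v\in\Delta(u).\tag{14}$$

**Step 2: the mass of a head.** Let $S(\mathbf y)=\{v:y_v>-\infty\}$, and let $H_v$ be the set of $\mathbf y$ for which $v$ is a head of $S(\mathbf y)$. For $v\ne1$, Step 1 shows that $y_{\iota(v)}>-\infty$ implies $y_v>-\infty$ almost everywhere. Subtract (14) with $u=\iota(v)$ from (14) with $u=v$. This is legitimate on the sets $\{y_v>a\}$, where all measures are finite. We obtain
$$\mu(\mathbf y\in H_v,\ \pi_v\mathbf y\in\cdot)=q_v\Gamma_v.\tag{15}$$
This also holds for $v=1$. In particular $q_v\ge0$, so (12) is necessary.

**Step 3: sufficiency in (a), and the bound in (b).** For almost every $\mathbf y$, the set $S(\mathbf y)$ obeys (F) by Lemma 1(iii), and it obeys (B) by (15). If it has exactly one head almost everywhere, then the sets $H_v$ partition $\mathcal E_V$ up to a null set, and $\mathbf y=\pi_v\mathbf y$ on $H_v$. Summing (15) gives $\mu=\Lambda^\circ$. Under the criterion in (a), this applies to every limit point.

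In general,
$$\mathbf 1\{\max\mathbf y>a\}\le\sum_{v\in V}\mathbf 1\{\mathbf y\in H_v,\ \max\pi_v\mathbf y>a\}.\tag{16}$$
By (15) this integrates to $\mu(\max\mathbf y>a)\le e^{-a}\vartheta$, which gives the bound in (b).

If $e^t\,\mathbb P(\max\mathbf X^*>t)\to\vartheta$, then (16) is an equality almost everywhere, for every integer $a$. At a point with two heads it is strict for all sufficiently negative $a$. Hence there is one head almost everywhere, and $\mu=\Lambda^\circ$. The reverse implication holds because $\Lambda^\circ(\max\mathbf y>0)=\vartheta$.

**Step 4: a construction.** Assume (12) and put $\kappa=1/\sum_uq_u$. Call a non-negative measure $\alpha$ on the subsets of $V$ *admissible* if it has total mass $1/\kappa$, charges only sets obeying (F), and satisfies
$$\sum_{S\ni v}\alpha(S)=1/m_v,\qquad v\in V.\tag{17}$$
The empty set and all the sets $\Delta(u)$ obey (F). The measure $\alpha_0=\sum_uq_u\delta_{\Delta(u)}$ is admissible, because (17) telescopes along the dominator tree.

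Let $\alpha_1$ be any admissible measure, and let $j(r)\in\{0,1\}$ be the parity of $\lfloor\sqrt r\rfloor$. Independently of $U_2,\dots,U_d$, draw a standard exponential $R$ and then a random set $\mathsf S$ with law $\kappa\alpha_{j(R)}$. Put $\boldsymbol\xi=R\mathbf 1+\mathbf W$, so that $\xi_v=\Psi_v(\boldsymbol\xi_{\mathrm{pa}(v)},U_v)$ for $v\ne1$. Label the subsets of $V$ by distinct positive integers $n(S)$, and define
$$X_v=\begin{cases}e^{\xi_v},&v\in\mathsf S,\\-n(\mathsf S)-\bar\Phi(\xi_v),&v\notin\mathsf S.\end{cases}$$

This is an SCM on $G$, with noise $X_1$ at the root and $U_v$ elsewhere. Indeed, each parent value $X_u$ determines $\xi_u$, and a negative parent value also determines $\mathsf S$. If all parent values are positive, then $v\in\mathsf S$ by (F). On the positive orthant we thus take
$$f_v(\mathbf z,p)=\exp\Psi_v(\log\mathbf z,p).$$
The margins are continuous, since each $\xi_v$ has a density.

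By (17) and monotone convergence,
$$e^x\,\mathbb P(X_v>e^x)=\frac{\kappa}{m_v}\,\mathbb E\min(e^x,e^{W_v})\to\kappa.$$
So every node has the same asymptotic standardization,
$$H^{-1}\circ F_v(e^x)=x-\log\kappa+o(1),\qquad\log F_v^{-1}\circ H(x)=x+\log\kappa+o(1).\tag{18}$$
Let $t_n\to\infty$ and $\mathbf x_n\to\mathbf x\in\mathbb R^{\mathrm{pa}(v)}$. By (18) and homogeneity, there are $\mathbf x_n'\to\mathbf x$ such that, for large $n$,
$$f_v^*(\mathbf x_n+t_n\mathbf 1,p)=H^{-1}\circ F_v\big(\exp\{\Psi_v(\mathbf x_n',p)+t_n+\log\kappa\}\big).$$
Weak continuity of $Q_v$ and (18) give (4). The model therefore belongs to $\mathcal M(Q)$, and (12) is sufficient.

If continuous functions $\Psi_v(\cdot,\theta)$ and noise variables $\varepsilon_v$ are prescribed, use them in place of the quantile functions and the $U_v$. The last display then gives (2). Since (2) implies (4), Steps 1–3 also apply to that class.

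For $\alpha_1=\alpha_0$, monotone convergence gives $e^x\,\mathbb P(\max\mathbf X>e^x)\to\kappa\vartheta$. By (18) this model attains the bound, which completes (b).

**Step 5: necessity in (a).** Suppose a stable set $S_0$ has heads $h_1,\dots,h_k$ with $k\ge2$. Put $\eta=\min_iq_{h_i}>0$ and
$$\alpha_1=\alpha_0+\eta\Big(\delta_{S_0}+(k-1)\delta_\emptyset-\sum_{i=1}^k\delta_{\Delta(h_i)}\Big).$$
This measure is admissible, because the sets $\Delta(h_i)$ partition $S_0$. Let $\beta_j$ be the $\alpha_j$-mass of the sets that contain both $h_1$ and $h_2$. Then $\beta_1=\beta_0+\eta$.

With $M=\min(W_{h_1},W_{h_2})$, the model of Step 4 satisfies
$$e^x\,\mathbb P(X_{h_1}>e^x,\ X_{h_2}>e^x)=\kappa\int_{-x}^\infty\beta_{j(x+r)}\,\mathbb P(M>-r)\,e^{-r}\,dr.$$
Here $\int_{\mathbb R}\mathbb P(M>-r)e^{-r}dr=\mathbb Ee^M\in(0,1]$. Take $x=(\ell+\frac12)^2$ with integers $\ell\to\infty$. For fixed $r$, the value $j(x+r)$ is eventually the parity of $\ell$. By dominated convergence, the expression tends to $\kappa\beta_0\mathbb Ee^M$ along even $\ell$ and to $\kappa\beta_1\mathbb Ee^M$ along odd $\ell$.

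By (18), $\mu_t(y_{h_1}>0,\,y_{h_2}>0)$ does not converge. By (3), this set is a continuity set of every limit point. So the model is not regularly varying. ∎

### A.6. Proof of Corollary 3

On a directed path, every non-empty set obeying (F) is a terminal segment, hence of the form $\Delta(u)$. Theorem 2(a) applies.

Now let $G$ be any other graph with a single root. If its dominator tree were a path starting at 1, then $\iota(v)=v-1$ for all $v\ne1$. By (11) this would give $\mathrm{pa}(v)=\{v-1\}$, which is excluded. So there are nodes $u,w$, neither of which dominates the other.

Take $\Psi_v(\mathbf x,\theta)=\min\mathbf x-1$. Then $\mathbf W$ decreases strictly along edges, so (12) holds strictly and rule (B) is void. The set consisting of $u$, $w$ and all their descendants is thus stable. Suppose it equals $\Delta(h)$. Then $h$ belongs to the set and dominates both $u$ and $w$. Acyclicity forces $h\in\{u,w\}$, a contradiction. Theorem 2(a) now gives a model that satisfies (2) and is not regularly varying. ∎

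### A.7. Proof of Example 4

Let $N$ be either $\varepsilon_2$ or $\min(\varepsilon_2,\varepsilon_3)$, and put $s_\pm=s(\pm(x+r))$. Conditioning on $X_1$ gives
$$e^x\,\mathbb P\big(|X_1|+s(X_1)N-\tfrac12s(X_1)^2>x\big)=\frac12\sum_\pm\int_{-x}^\infty e^{-r}\,\mathbb P\big(r+s_\pm N-\tfrac12s_\pm^2>0\big)\,dr.$$
We have $s_\pm\in[1,3]$, and $s_\pm-s(\pm x)\to0$ for fixed $r$. The integrands are bounded by the integrable function $e^{-r}\,\mathbb P(3|N|>-r)$. By dominated convergence along subsequences on which $s(-x)$ converges, the expression equals
$$\frac12\sum_\pm\mathbb E\exp\big\{s(\pm x)N-\tfrac12s(\pm x)^2\big\}+o(1).$$

For $N=\varepsilon_2$ this gives $\mathbb P(X_v>x)\sim e^{-x}$, $v=2,3$. On $\{X_1>0\}$ we have $X_1^*=X_1+\log2$ and $s(X_1)=2$, so (2) holds as stated.

For $N=\min(\varepsilon_2,\varepsilon_3)$ and a constant $s$, exponential tilting gives
$$\mathbb Ee^{sN-s^2/2}=2\,\mathbb P(\varepsilon_2+s<\varepsilon_3)=2\bar\Phi(s/\sqrt2).$$
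This yields the formula for the joint tail. ∎
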